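# A Minimax Adaptive Test for Gene-Environment Interactions of Variants with Few Carriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-based tests for gene-environment interaction usually remove genetic main effects by penalized regression. We ask what any method can achieve when the variants are too rare for their main effects to be estimated. We study $p$ variants, each with a fixed number $m$ of carriers and no carrier in common. The outcome and exposure are binary, the exposure is independent of genotype, and the baseline parameters are known. At most $k$ main effects are nonzero, each of size at most $\tau\le1$, and at most $s$ bounded interactions are nonzero.

For the logistic link with a nonzero exposure effect and $m\ge2$, the minimax squared separation is of order $\min(s,\sqrt p+H)$. The cost $H$ of the main effects is $k\tau^4$ for two carriers, $\min(s,k)\tau^4$ for three, and zero for four or more. For a generic smooth link, with interactions bounded by a small enough constant, we determine $H$ for all $m\ge2$, $k$, $s$ and $\tau$. When $s\ge k$ and $m\ge5$, it equals $k\tau^{\lfloor m(m+3)/3\rfloor}$. For the probit link, with $s\ge k$, small interactions and almost any baseline parameters, we determine the exponent as $m^2/3+O(m)$. The tests attaining our upper bounds do not use $s$.

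**Keywords:** Gene-Environment Interaction, Rare Variants, Minimax Lower Bound, Polynomial Interpolation

## 1. Introduction

Testing many regression coefficients while adjusting for many others is now routine in genetics. A leading case is gene-environment ($G\times E$) interaction, where each variant contributes an interaction to be tested and a main effect to be removed. Lin et al. (2013, 2016) handled the main effects by ridge regression. Wu et al. (2020) used the truncated Lasso penalty and combined sums of powered scores into the aiSPU test, which is designed for both sparse and dense interactions. Tests for general designs were given by Guo et al. (2019), Yang et al. (2022) and Chen et al. (2023), and Xie and Huang (2026) studied separation rates for a linear functional.

The theory of Wu et al. (2020) requires sub-Gaussian standardized scores and sparse main effects that can be selected consistently. Their simulations explore two further directions: rare variants, and many weak main effects as in an omnigenic model. The test did well in both, and the authors left the relaxation of their selection condition for future work.

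This article determines how far any test can go in these two directions together. If a variant has a bounded number of carriers, no penalty can estimate its main effect consistently. The main effects are then incidental parameters in the sense of Neyman and Scott (1948). The question is how much interaction they can conceal.

We answer it in a model with $m$ carriers per variant, disjoint sets of carriers, and known baseline parameters. There are two main findings.

First, under the logistic link with a nonzero exposure effect, the critical number of carriers is four. With two or three, main effects impose a cost on every test, even when they are known to be sparse or weak. With four, a test that uses neither a penalty nor sparsity attains the rate available when there are no main effects.

Second, a generic link has no critical number. Instead, the cost of weak main effects falls very fast with $m$. For dense interactions bounded by a small constant, $k$ main effects of size $\tau$ conceal a squared interaction norm of order $k\tau^{\kappa_m}$, where

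$$\kappa_2=\kappa_3=4,\qquad \kappa_4=10,\qquad \kappa_m=\lfloor m(m+3)/3\rfloor\quad(m\ge5).\tag{1}$$

Although $m$ carriers reveal only moments of degree at most $m$, the exponent is quadratic in $m$. We also obtain the rate at every interaction sparsity level, and a single test that adapts to it. We know of no earlier minimax rates for interaction testing with few carriers and a separate main effect for each variant.

Section 2 gives the model, the test and the theorems. Section 3 specializes them to two regimes, and Section 4 discusses their limits. The assumptions on the link and all proofs are in the appendices.

## 2. Methods

### 2.1. Notation and model

Each of $p$ variants has $m$ carriers, and nobody carries two variants. For carrier $i$ of variant $j$ we observe an exposure $E_{ij}\sim\text{Bernoulli}(\pi)$ and a binary outcome $Y_{ij}$. The pairs $(E_{ij},Y_{ij})$ are independent, and

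$$\Pr(Y_{ij}=1\mid E_{ij})=F(\vartheta_0+\vartheta_EE_{ij}+\theta_j+\beta_jE_{ij}).\tag{2}$$

The inverse link $F:\mathbb R\to(0,1)$ is infinitely differentiable with $F'>0$. We treat $F$, $\pi\in(0,1)$, $\vartheta_0$ and $\vartheta_E$ as known, so non-carriers give no further information.

Under both hypotheses, the main effects satisfy $\|\theta\|_0\le k$ and $\|\theta\|_\infty\le\tau$. We test

$$H_0:\beta=0\qquad\text{versus}\qquad H_1(r):\ \|\beta\|_0\le s,\quad\|\beta\|_\infty\le B,\quad\|\beta\|_2^2\ge r.$$

Fix $\alpha\in(0,1)$. The minimax squared separation $r^*$ is the infimum of those $r$ for which some test has worst-case Type I and Type II errors summing to at most $\alpha$. An empty alternative has Type II error zero, so $r^*\le sB^2$.

Constants $c,C$, and those implicit in $\asymp$, may depend on $(F,\pi,\vartheta_0,\vartheta_E,m,B,\alpha)$. Unless stated otherwise, results hold for all large $p$, uniformly over $1\le s\le p$, $0\le k\le p$ and $0\le\tau\le1$. We write $s\wedge k=\min(s,k)$.

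The risks of an unexposed and an exposed carrier are

$$u=F(\vartheta_0+\theta),\qquad v=F(\vartheta_0+\vartheta_E+\theta+\beta),$$

where $\theta$ and $\beta$ now denote the effects of one variant. When $\beta=0$, the point $(u,v)$ lies on the *null curve*

$$v=f(u):=F\{F^{-1}(u)+\vartheta_E\}.$$

The *base point* $(u_0,v_0)$ corresponds to $\theta=\beta=0$.

Let $\mathcal P_m$ be the space of polynomials in $(u,v)$ of total degree at most $m$. Its dimension is $N=N_m=(m+1)(m+2)/2$. We write $P[\theta,\beta]$ for $P(u,v)$ viewed as a function of $(\theta,\beta)$.

### 2.2. Related existing methods

Model (2) yields $p$ sparse $2\times2$ tables. Under the logistic link, $H_0$ says that all of them have odds ratio $e^{\vartheta_E}$. Zelen (1971) and Liang and Self (1985) tested homogeneity of odds ratios by conditioning on the margins. Our four-carrier statistic belongs to this tradition and uses the estimating function of Mantel and Haenszel (1959). Conditioning does not, however, show what an unconditional test could gain from sparse or weak main effects.

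Mukherjee et al. (2015) found detection boundaries for binary regression with rare variants, including designs with disjoint carriers. Their null hypothesis has no variant-specific nuisance parameters. The term $s\wedge\sqrt p$ in our rates is of the kind they obtained.

In binary panel data, Chamberlain (2010) showed that the logistic link is special for estimating a common coefficient, and Bonhomme (2012) studied moment functions that eliminate individual effects exactly. Our problem requires a function that nearly eliminates the main effect and is positive for interactions of either sign.

### 2.3. New test statistics

The variables $Y_{ij}(1-E_{ij})/(1-\pi)$ and $Y_{ij}E_{ij}/\pi$ are unbiased for $u_j$ and $v_j$. Multiplying them over distinct carriers gives a bounded unbiased estimator $\hat P_j$ of $P(u_j,v_j)$ for every $P\in\mathcal P_m$. Such estimators are standard for binomial mixtures (e.g., Tian et al., 2017). Define

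$$T(P)=\sum_{j=1}^p\hat P_j.$$

We say that $P$ has *type* $(a,\gamma)$ if there are $c,C>0$ such that, for $|\theta|\le1$ and $|\beta|\le B$,

$$|P[\theta,0]|\le C|\theta|^a,\qquad P[\theta,\beta]\ge c\beta^2-C|\theta|^a-C|\theta|^{2\gamma}.\tag{3}$$

A term with an infinite exponent is read as zero. The index $a$ controls the bias under $H_0$. The index $\gamma$ controls how far a main effect can cancel an interaction at the same variant.

Let $\mathcal A$ be a finite set of types, with one polynomial $P_{a,\gamma}$ for each. The adaptive test rejects when

$$\max_{(a,\gamma)\in\mathcal A}\ \frac{T(P_{a,\gamma})}{\sqrt p+k\tau^a}>K.\tag{4}$$

It does not use $s$. Put

$$H(\mathcal A)=\min_{(a,\gamma)\in\mathcal A}\big\{k\tau^a+(s\wedge k)\tau^{2\gamma}\big\}.$$

**Proposition 1.** *For a large enough constant $K$, test (4) has Type I error at most $\alpha/2$. Its Type II error on $H_1(r)$ is at most $\alpha/2$ when $r\ge C\{\sqrt p+H(\mathcal A)\}$.*

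To find suitable polynomials, consider the linear spaces

$$J_m(a,\gamma)=\{P\in\mathcal P_m:\ P[\theta,0]=O(\theta^a),\ \ \partial_\beta P[\theta,0]=O(\theta^\gamma)\ \text{ as }\theta\to0\}.$$

Each is defined by $a+\gamma$ linear equations.

**Lemma 1.** *Let $a,\gamma\ge1$. If $P\in J_m(a,\gamma)$ and $\partial_\beta^2P[0,0]>0$, then $P$ has type $(a,\gamma)$ for all sufficiently small $B$.*

### 2.4. Minimax power under the logistic link

Let $\psi=e^{\vartheta_E}$ and define

$$L=v-v_0-f'(u_0)(u-u_0),\qquad D=v(1-u)-\psi u(1-v).$$

For any link, $L=0$ is the tangent to the null curve at the base point. For the logistic link, the null curve is the conic $D=0$.

**Theorem 1.** *Let $F$ be logistic, $\vartheta_E\ne0$ and $B>0$. Then*

$$r^*\asymp\begin{cases}s,&m=1,\\ s\wedge(\sqrt p+k\tau^4),&m=2,\\ s\wedge\{\sqrt p+(s\wedge k)\tau^4\},&m=3,\\ s\wedge\sqrt p,&m\ge4.\end{cases}$$

*In the last three cases, test (4) attains the rate with $L^2$, $DL$ and $D^2$, respectively.*

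**Remark 1** The four-carrier test has a simple form. Let

$$d_j(i,i')=E_{ij}(1-E_{i'j})\{Y_{ij}(1-Y_{i'j})-\psi Y_{i'j}(1-Y_{ij})\}.$$

Then $d_j(1,2)d_j(3,4)$ has mean $\pi^2(1-\pi)^2D(u_j,v_j)^2$. Under $H_0$, its mean given the exposures is zero for every $\theta_j\in\mathbb R$. By Hoeffding's inequality, rejecting when

$$\sum_jd_j(1,2)d_j(3,4)>\max(1,\psi)^2\sqrt{2p\log(2/\alpha)}$$

has level $\alpha/2$ for arbitrary main effects and exposure patterns.

Replacing $\vartheta_E$ by an independent estimate amounts to shifting every $\beta_j$ by the estimation error. The rate is therefore unchanged if that error is $O_P(p^{-1/4})$.

### 2.5. Minimax power under other links

Define

$$\mathcal A_2=\{(4,2)\},\qquad\mathcal A_3=\{(8,1),(7,2)\},\qquad\mathcal A_4=\{(13,1),(12,2),(11,3),(10,5)\},$$

$$\mathcal A_m=\{(N-1-\gamma,\ \gamma):\ 1\le\gamma\le\lceil(N-1)/3\rceil\}\qquad(m\ge5).$$

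Assumptions G1–G3 in Appendix A ask that the null curve have nonzero curvature and that finitely many determinants not vanish.

**Theorem 2.** *Let $m\ge2$.*

*(i) Under G1–G3 there is $B_0>0$ such that, for $0<B\le B_0$,*

$$r^*\asymp s\wedge\{\sqrt p+H(\mathcal A_m)\}.$$

*Test (4) attains this rate for all $s$ simultaneously. The lower bound holds for every $B>0$. If $s\ge k$, then $H(\mathcal A_m)\asymp k\tau^{\kappa_m}$, with $\kappa_m$ as in (1).*

*(ii) Assumptions G1–G3 are generic. They hold whenever the vector*

$$\big(F^{(i)}(\vartheta_0),\ F^{(i)}(\vartheta_0+\vartheta_E)\big)_{1\le i\le N}$$

*lies outside the zero set of a certain nonzero polynomial, which depends only on $m$.*

**Remark 2** A count of equations explains (1). To reach exponent $\kappa$, the polynomial must vanish to order $\kappa$ along the null curve, and its transverse derivative to order $\lceil\kappa/2\rceil$. These are about $3\kappa/2$ equations in about $m^2/2$ unknowns. Geometrically, the curve $P=0$ has a singularity at least as degenerate as $\beta^2=\theta^\kappa$. The more obvious construction squares a polynomial of degree $m/2$ fitted to the null curve, and the same count then gives only about $m^2/4$.

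**Remark 3** When $\tau$ is small, the minimizing index $\gamma$ increases with $s/k$. Sparse interactions call for the smallest bias under $H_0$, whereas dense ones also require protection against cancellation. Thus $\gamma$ plays a role like that of the power index in aiSPU.

The probit link, which corresponds to the liability threshold model, needs a separate argument.

**Theorem 3.** *Let $F$ be the standard normal distribution function, $\vartheta_E\neq0$ and $m\ge2$.*

*(i) For every fixed $\tau\in(0,1]$ and every $B>0$, $r^*\asymp s\wedge(\sqrt p+k)$. Here the constants may depend on $\tau$.*

*(ii) There are integers $\kappa_m^-\le\kappa_m^+$, both of the form $m^2/3+O(m)$ and both equal to $\kappa_m$ for $m\le4$, with the following property. For Lebesgue-almost every $(\vartheta_0,\vartheta_E)$, all sufficiently small $B$ and all $s\ge k$,*

$$c\,\{s\wedge(\sqrt p+k\tau^{\kappa_m^+})\}\ \le\ r^*\ \le\ C\,\{s\wedge(\sqrt p+k\tau^{\kappa_m^-})\}.$$

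## 3. Examples

We take $s=p$ and $m\ge2$, so the rate without main effects is $\sqrt p$.

**Sparse main effects of fixed size.** Let $\tau$ be a positive constant, as in the main simulations of Wu et al. (2020), and let $\vartheta_E\ne0$. For the logistic link with two or three carriers, the rate $\sqrt p$ is attainable if and only if $k=O(\sqrt p)$. With four carriers it is attainable even for $k=p$. For the probit link, $k=O(\sqrt p)$ is necessary and sufficient for every fixed $m\ge2$.

**Omnigenic main effects.** Let $k=p$, and assume the conditions of Theorem 2(i). The rate $\sqrt p$ is attainable if and only if $\tau=O(p^{-1/(2\kappa_m)})$.

| Carriers $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\kappa_m$ | 4 | 4 | 10 | 13 | 18 | 23 |
| Largest order of $\tau$ | $p^{-1/8}$ | $p^{-1/8}$ | $p^{-1/20}$ | $p^{-1/26}$ | $p^{-1/36}$ | $p^{-1/46}$ |

## 4. Discussion

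With few carriers, the cost of main effects is set by how closely a polynomial of degree $m$ can imitate the squared distance to the null curve. The logistic null curve is a conic, and its squared equation has degree four. For the probit link, no fixed degree is enough.

The lower bounds apply to all tests, whatever penalty or calibration they use. They remain valid when the baseline parameters are unknown. They do not contradict the theorems of Wu et al. (2020), whose assumptions exclude variants this rare.

Several questions remain open. We have not proved that the probit link satisfies G2–G3 for every $m$, which leaves the $O(m)$ gap in Theorem 3. The upper bounds in Theorems 2 and 3(ii) need small $B$, because the polynomials are known to be positive only near the base point. We also do not treat growing $m$, shared carriers or case-control sampling.

## Appendix A. Assumptions

Let $\ell=|\mathcal A_m|$. Thus $\ell=1,2,4$ for $m=2,3,4$, and $\ell=\lceil(N-1)/3\rceil$ for $m\ge5$.

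**G1.** $f''(u_0)\ne0$.

**G2.** $J_m(N-i,i)=\{0\}$ for $1\le i\le\ell$.

**G3.** For $1\le i\le\ell$, the only $P\in J_m(N-1-i,i)$ with $\partial_\beta^2P[0,0]=0$ is $P=0$.

Assumption G1 says that

$$F''(\vartheta_0+\vartheta_E)F'(\vartheta_0)\ne F''(\vartheta_0)F'(\vartheta_0+\vartheta_E).$$

It holds for the logistic and probit links when $\vartheta_E\ne0$, since $F''/F'$ is strictly monotone for both.

Each condition in G2–G3 says that an $N\times N$ determinant is nonzero. In the basis of monomials in $(u-u_0,v-v_0)$, this determinant is a polynomial in the derivatives listed in Theorem 2(ii).

## Appendix B. General upper and lower bounds

**Proof of Proposition 1.** Each $T(P)$ is a sum of $p$ independent bounded variables, so its variance is at most $Cp$. Under $H_0$ its mean is at most $Ck\tau^a$. Chebyshev's inequality and a union bound give the Type I error.

Under the alternative, use the first inequality in (3) when $\beta_j=0$ and the second otherwise. At most $s\wedge k$ variants have both effects nonzero, so

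$$\mathbb E\,T(P)\ge c\|\beta\|_2^2-Ck\tau^a-C(s\wedge k)\tau^{2\gamma}.$$

Apply Chebyshev's inequality to the statistic whose type attains $H(\mathcal A)$. ∎

**Proof of Lemma 1.** The first inequality in (3) is immediate. On a small square $|\theta|,|\beta|\le B_0$, Taylor's formula gives

$$P[\theta,\beta]\ge-C|\theta|^a-C|\theta|^\gamma|\beta|+2c\beta^2.$$

Now use $C|\theta|^\gamma|\beta|\le c\beta^2+C'|\theta|^{2\gamma}$. For $B_0<|\theta|\le1$, the second inequality in (3) holds after enlarging $C$, since $P$ is bounded. ∎

The lower bounds use the duality between moment matching and polynomial approximation, as in Lepski et al. (1999) and Cai and Low (2011). Let

$$I=[-\tau,\tau]\times\{0\},\qquad\Omega=[-\tau,\tau]\times[-B,B].$$

For $w\in(0,1]$, let $\Delta(\tau,w)$ be the maximum of $w\int\beta^2\,d\nu_2$ over probability measures $\nu_0,\nu_1$ on $I$ and $\nu_2$ on $\Omega$ such that

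$$\int P\,d\nu_0=(1-w)\int P\,d\nu_1+w\int P\,d\nu_2\qquad\text{for all }P\in\mathcal P_m.\tag{5}$$

The maximum exists by weak compactness and is nondecreasing in $\tau$.

**Lemma 2.** *For large $p$, $r^*\ge c(s\wedge\sqrt p)$. If $k\ge1$, then also $r^*\ge ck\Delta(\tau,w)$, where $w=c_0(s\wedge k)/k$ and $c_0=(1-\alpha)/4$.*

**Proof.** Take $\theta=0$. Put $\beta_j=B$ on a uniformly random set $S$ of size $s_0=\max\{1,\lfloor c_1(s\wedge\sqrt p)\rfloor\}$, and $\beta_j=0$ elsewhere. Let $\chi<\infty$ be the chi-square divergence of one variant's law at $\beta_j=B$ from its law at $\beta_j=0$. With $S'$ an independent copy of $S$, the divergence of the mixture from the null law is

$$\mathbb E(1+\chi)^{|S\cap S'|}-1\le\sum_{i=0}^{s_0}\binom{s_0}{i}\Big(\frac{\chi s_0}{p}\Big)^i-1\le e^{\chi s_0^2/p}-1.$$

For small $c_1$ and large $p$, the total variation distance is below $1-\alpha$. Hence $r^*\ge s_0B^2$. This proves the first claim and shows that $r^*\ge B^2$.

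For the second claim, take maximizing measures in (5). Draw the parameters of the first $k$ variants independently, from $\nu_0$ under the null and from $(1-w)\nu_1+w\nu_2$ under the alternative. Set all other parameters to zero.

The probability of any outcome for one variant is a product of $m$ affine functions of $(u,v)$, so it belongs to $\mathcal P_m$. By (5), the two priors give the same law for the data.

Under the second prior, Markov's inequality gives $\Pr(\|\beta\|_0>s)\le c_0$. Also, $\|\beta\|_2^2$ has mean $k\Delta$ and variance at most $B^2k\Delta$. If $k\Delta\ge4B^2/c_0$, the prior therefore puts mass at least $1-2c_0$ on $H_1(k\Delta/2)$. Every test then has total error at least $1-2c_0>\alpha$, so $r^*\ge k\Delta/2$. For smaller $k\Delta$, use $r^*\ge B^2$. ∎

**Lemma 3.** *The following bounds hold uniformly in $\tau,w\in(0,1]$.*

*(i) If $J_m(a,\gamma)=\{0\}$ with $a,\gamma\ge1$, then $\Delta(\tau,w)\ge c\min(\tau^{a-1},\,w\tau^{2\gamma-2})$.*

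*(ii) If $m=3$ and G1 holds, then $\Delta(\tau,w)\ge cw\tau^4$.*

**Proof.** By monotonicity it suffices to treat small $\tau$. We use the minimax theorem (Sion, 1958): for a function that is continuous and affine in each argument, a maximum over a compact convex set and an infimum over a convex set may be interchanged. Applied to the Lagrangian of (5), it gives

$$\Delta=\inf_{P\in\mathcal P_m}\Big\{\max_IP-(1-w)\min_IP+w\max_\Omega(\beta^2-P)\Big\}.$$

Adding a constant to $P$ changes nothing, so assume $\max_IP=0$. Put

$$\eta_1=-\min_IP,\qquad\eta_2=\max_\Omega(\beta^2-P).$$

Since $\eta_2\ge\eta_1\ge0$, the expression in braces is at least $\max(\eta_1,w\eta_2)$.

*(i)* Suppose that $\eta_1\le\epsilon^2\tau^{a-1}$ and $\eta_2\le\epsilon^2\tau^{2\gamma-2}$, where $\epsilon\le\min(1,B/2)$. Then $P[0,B]\ge3B^2/4$, so the coefficient norm $\|P\|$ is bounded below. Let $\tilde P=P/\|P\|$. Its derivatives of any fixed order are uniformly bounded.

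For $|\theta|\le\tau$ we have $|\tilde P[\theta,0]|\le C\epsilon\tau^{a-1}$. At $\beta=\pm\epsilon\tau^{\gamma-1}$, Taylor's formula and $\tilde P[\theta,0]\le0$ give

$$-C\beta^2\le\tilde P[\theta,\beta]\le\beta\,\partial_\beta\tilde P[\theta,0]+C\beta^2.$$

Hence $|\partial_\beta\tilde P[\theta,0]|\le C\epsilon\tau^{\gamma-1}$.

Suppose a function $g$ satisfies $|g|\le C\epsilon\tau^{n-1}$ and $|g^{(n)}|\le C$ on $[-\tau,\tau]$. Its Taylor polynomial of degree $n-1$ is then bounded there by $C(\epsilon+\tau)\tau^{n-1}$. Rescaling to $[-1,1]$ and using equivalence of norms gives $|g^{(i)}(0)|\le C(\epsilon+\tau)$ for $i<n$.

Apply this to $\tilde P[\cdot,0]$ and $\partial_\beta\tilde P[\cdot,0]$. All $a+\gamma$ functionals defining $J_m(a,\gamma)$ are then $O(\epsilon+\tau)$ at the unit vector $\tilde P$. Their common kernel is trivial, so this is impossible when $\epsilon$ and $\tau$ are small enough.

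*(ii)* It suffices to show that $\eta_2\ge c\tau^4$. Otherwise there are $\tau\to0$ and cubics $P_\tau$ with $P_\tau\le0$ on $I$ and $P_\tau\ge\beta^2-o(\tau^4)$ on $\Omega$.

Use the affine coordinates $x=(u-u_0)/\tau$ and $y=L/\tau^2$. Put $\theta=\tau\theta'$ and $\beta=\tau^2\beta'$. Uniformly on $|\theta'|,|\beta'|\le1$,

$$(x,y)\to(c_1\theta',\ c_2\theta'^2+c_3\beta'),$$

where $c_1c_2c_3\ne0$ by G1.

The cubic $P_\tau/\tau^4$ is at least $1-o(1)$ at $(\theta',\beta')=(0,1)$. Its coefficient norm in $(x,y)$ is therefore bounded below. After normalization, a subsequence converges to a nonzero polynomial $P_0$ of degree at most three.

The limit is nonnegative near an arc of the parabola $y=c_2x^2/c_1^2$ and nonpositive on the arc. Thus $P_0$ and $\partial_yP_0$ vanish on the arc. It follows that $(y-c_2x^2/c_1^2)^2$ divides $P_0$, which contradicts its degree. ∎

## Appendix C. Proofs of Theorem 1 and Theorem 2(i)

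The lower bounds for $k=0$ or $\tau=0$ follow from the first part of Lemma 2, so we assume $k,\tau>0$ when proving them. Throughout, $w$ is as in Lemma 2.

For any link, $L=\beta\,l(\theta,\beta)+O(\theta^2)$, where $l$ lies between positive constants on $|\theta|\le1$, $|\beta|\le B$. Hence $L^2$ has type $(4,2)$ for every $B$.

**Lemma 4.** *Under G1, $J_2(4,1)=\operatorname{span}(L^2)$ and $J_2(5,1)=\{0\}$. Moreover, there is $Q\in\mathcal P_2$ such that $Q^2$ has type $(10,5)$ for small $B$.*

**Proof.** An element of $J_2(4,1)$ has zero value and gradient at the base point. It is therefore a combination of $(u-u_0)^2$, $(u-u_0)L$ and $L^2$. Along the null curve these vanish to orders exactly 2, 3 and 4. This proves the first sentence.

Since $\dim\mathcal P_2=6$, there is a nonzero $Q\in J_2(5,0)$. As $Q\notin J_2(5,1)$, we have $\partial_\beta Q[0,0]\ne0$. Lemma 1 applies to $Q^2\in J_4(10,5)$. ∎

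**Proof of Theorem 1.** For $m=1$, choose a law on $\{-B,B\}$ under which $\mathbb E\,F(\vartheta_0+\vartheta_E+\beta)=v_0$. Draw $s$ interactions independently from it and take $\theta=0$. The data have the null law, so $r^*=sB^2$.

For the logistic link, $D=\psi u(1-v)(e^\beta-1)$. This is $\beta$ times a function lying between positive constants. Thus $DL$ has type $(\infty,2)$ and $D^2$ has type $(\infty,\infty)$ for every $B$. Proposition 1 and $r^*\le sB^2$ give all the upper bounds.

Lemma 2 gives the lower bound $c(s\wedge\sqrt p)$ for every $m$. For $m=2$, Lemmas 3(i) and 4 give

$$k\Delta\ge c\min(k\tau^4,s\wedge k)=c\min(k\tau^4,s).$$

For $m=3$, Lemma 3(ii) gives $k\Delta\ge c(s\wedge k)\tau^4$. The second part of Lemma 2 completes the proof. ∎

**Proof of Theorem 2(i).** The space $J_m(N-1-i,i)$ is defined by $N-1$ equations, so it contains a nonzero $P$. By G3, $\partial_\beta^2P[0,0]\ne0$. By Lemma 1, either $P$ or $-P$ has type $(N-1-i,i)$ for small $B$. Together with $L^2$ and $Q^2$, this supplies every type in $\mathcal A_m$. Proposition 1 gives the upper bound.

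For the lower bound, list $\mathcal A_m$ as $(a_i,\gamma_i)$, $1\le i\le\ell$, in increasing order of $\gamma_i$. Then $a_i=N-1-i$ for all $i$, and $\gamma_i=i$ for $i<\ell$. Put

$$x_i=\tau^{a_i},\qquad y_i=w\tau^{2\gamma_i},\qquad y_0=w,\qquad\mu=\min_{1\le i\le\ell}(x_i+y_i).$$

Then $k\mu\asymp H(\mathcal A_m)$. By G2 and Lemma 3(i),

$$\Delta\ge c\min(x_i,y_{i-1})\qquad(1\le i\le\ell).$$

Let $i\ge1$ be the first index with $x_i\ge y_i$. Then $x_i\ge\mu/2$, and either $i=1$ or $y_{i-1}\ge\mu/2$. Hence $\Delta\ge c\min(w,\mu)$.

Such an index exists when $m\ne3$, because then $a_\ell\le2\gamma_\ell$. If $m=3$ and there is none, Lemma 3(ii) gives $\Delta\ge cy_2\ge c\mu/2$.

In all cases $k\Delta\ge c\{s\wedge k\wedge H(\mathcal A_m)\}$. Since $H(\mathcal A_m)\le2k$, Lemma 2 gives the lower bound.

Finally, for $s\ge k$ the exponent is the maximum of $\min(a,2\gamma)$ over $\mathcal A_m$. This equals $4,4,10$ for $m=2,3,4$. For $m\ge5$ it equals $\lfloor2(N-1)/3\rfloor=\lfloor m(m+3)/3\rfloor$. ∎

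## Appendix D. Proof of Theorem 2(ii)

We need an interpolation result of the kind proved by Roé (2001) for tacnodes and cusps. The strategy below, which blows up the base point and increases tangency to the exceptional line, follows his specialization idea and the Horace method of Hirschowitz (1985). We claim no novelty for that strategy, and we prove the exact statement needed. The exceptional values at $m=2$ and $m=4$ correspond to the double line and double conic in the theorem of Alexander and Hirschowitz (1995).

### D.1. An interpolation lemma

Fix $M$. For $2\le n\le M$, let

$$W_n=\Big\{\sum_{i=0}^{M-n}y^iR_i(x):\ \deg R_i<n+i\Big\}.$$

Call a power series $h(x)$ *good for $(n;a,b)$* if no nonzero $R\in W_n$ satisfies

$$R(x,h(x))=O(x^a),\qquad R_y(x,h(x))=O(x^b).\tag{6}$$

The order of $h$ is the exponent of its first nonzero term. Goodness is an open condition on finitely many coefficients. Hence, if there is a good series of order $d$, there is a good polynomial of each order between $1$ and $d$.

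**Lemma 5.** *Suppose that*

$$a+b=\sum_{i=n}^Mi,\qquad0\le b\le\sum_{i=n}^{M-1}\lfloor i/2\rfloor.$$

*Then some series of order $\max(\lfloor n/2\rfloor,\,n-b)$ is good for $(n;a,b)$.*

**Proof.** We use downward induction on $n$. If $n=M$, then $b=0$, $a=M$, and every series is good.

Let $n<M$. The hypotheses imply $a-b\ge M>n$. Write $R=R_0(x)+yS(x,y)$ with $S\in W_{n+1}$. If $h$ has order $d$ and (6) holds, Taylor expansion in $y$ gives

$$R_0=R(x,h)-hR_y(x,h)+O(h^2)=O\big(x^{\min(a,\,d+b,\,2d)}\big).\tag{7}$$

*Case 1: $2b\le n$.* Put $d=n-b$. By induction, choose $h$ of order $d$ that is good for $(n+1;a-d,0)$. By (7), $R_0=O(x^n)$, so $R_0=0$. Then $S(x,h)=O(x^{a-d})$, so $S=0$.

*Case 2: $2b>n=2d$.* By induction, choose $h$ of order $d$ that is good for $(n+1;a-d,b-d)$. Again (7) gives $R_0=0$, so $S(x,h)=O(x^{a-d})$. Since $R_y=S+yS_y$ and $a-d\ge b$, we also get $S_y(x,h)=O(x^{b-d})$. Hence $S=0$.

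*Case 3: $2b>n=2d+1$.* By induction, choose $h_0=x^{d+1}e(x)$, with $e(0)\ne0$, that is good for $(n+1;a-d-1,b-d)$. Put

$$h_\epsilon=x^dq_\epsilon,\qquad q_\epsilon=\epsilon+xe(x).$$

Suppose that $h_\epsilon$ fails to be good along a sequence $\epsilon\downarrow0$, and take a nonzero $R$ satisfying (6) for each such $\epsilon$. By (7), $R_0=c_\epsilon x^{2d}$ for a scalar $c_\epsilon$. Since $a>2d$, we must have $S\ne0$. Normalize so that $\|S\|=1$.

For each $\epsilon$, (6) and $a-d\ge b$ give the formal identities

$$S(x,h_\epsilon)=-c_\epsilon x^dq_\epsilon^{-1}+O(x^{a-d}),\qquad S_y(x,h_\epsilon)=c_\epsilon q_\epsilon^{-2}+O(x^{b-d}).\tag{8}$$

The coefficient of $x^i$ in $q_\epsilon^{-1}$ is $\{-e(0)\}^i\epsilon^{-i-1}\{1+O(\epsilon)\}$. In $q_\epsilon^{-2}$ it is $O(\epsilon^{-i-2})$.

The coefficient of $x^{a-d-1}$ in $S(x,h_\epsilon)$ is bounded. The first identity in (8) therefore forces $c_\epsilon=O(\epsilon^{a-2d})$. It follows that all lower coefficients of $S(x,h_\epsilon)$ are $O(\epsilon)$. By the second identity, the coefficients of $S_y(x,h_\epsilon)$ below order $b-d$ are $O(\epsilon^{a-b-d-1})$. These also tend to zero, because $a-b\ge2d+2$.

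A subsequential limit of $S$ is thus a nonzero element of $W_{n+1}$ with

$$S(x,h_0)=O(x^{a-d-1}),\qquad S_y(x,h_0)=O(x^{b-d}).$$

This contradicts the choice of $h_0$. ∎

### D.2. Verification of G2 and G3

By Appendix A, it suffices to find, for each determinant separately, one curve on which it is nonzero.

**Affine invariance.** Suppose $a>\gamma$, as is the case in G2–G3. Then $P\in J_m(a,\gamma)$ if and only if $P$ vanishes to order $a$, and $\nabla P$ to order $\gamma$, along the null curve. Indeed, the tangential derivative automatically vanishes to order $a-1\ge\gamma$.

If also $\gamma\ge2$, the Hessian of such a $P$ at the base point annihilates the tangent direction. In that case $\partial_\beta^2P[0,0]=0$ if and only if the whole Hessian vanishes. Hence G2, and G3 for $i\ge2$, are invariant under affine changes of coordinates.

Any smooth curve through a given point can be moved affinely to a graph $v=f(u)$ with $f'(u_0)=1$. It is then represented by substituting the derivatives of $u_0+\theta$ and $f(u_0+\theta)$ for those of $F$ at $\vartheta_0$ and $\vartheta_0+\vartheta_E$. We may therefore use any smooth curve through the origin of a plane with coordinates $(\xi,\zeta)$.

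**Indices $i\le\lfloor m^2/4\rfloor$.** For $h$ of order one, consider the smooth curve $\xi=h(x)$, $\zeta=xh(x)$. Suppose that $P\in J_m(a,i)$ with $a\ge i+2$, and that $P$ has no terms of degree below $\mu\in\{2,3\}$. With $M=m+1$,

$$P(y,xy)=y^\mu R(x,y),\qquad R\in W_{\mu+1}.$$

Clearly $R(x,h)=O(x^{a-\mu})$. Differentiating $P(h,xh)=O(x^a)$ gives

$$h'\,(P_\xi+xP_\zeta)=-hP_\zeta+O(x^{a-1})=O(x^{i+1}).$$

On the curve we also have $P_\xi+xP_\zeta=\mu h^{\mu-1}R+h^\mu R_y$. Therefore $R_y(x,h)=O(x^{i+1-\mu})$.

For G2, take $a=N-i$ and $\mu=2$. We then need a series that is good for $(3;\,N-i-2,\,i-1)$.

For G3 with $i\ge2$, take $a=N-1-i$ and $\mu=3$. We then need a series that is good for $(4;\,N-i-4,\,i-2)$.

In both cases $a\ge i+2$. Since $\sum_{n=1}^m\lfloor n/2\rfloor=\lfloor m^2/4\rfloor$, Lemma 5 supplies a good series, which we may take to be a polynomial of order one. Hence $R=0$ and $P=0$.

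**Assumption G3 for $i=1$.** For $m=2$, use Lemma 4. For $m\ge3$, choose a curve satisfying G2 for both $i=1$ and $i=2$. This is possible because a product of nonzero polynomials is nonzero.

Since $J_m(N-1,1)=\{0\}$, the space $J_m(N-2,1)$ has dimension one. Its generator has a nonzero Hessian at the base point, since otherwise it would belong to $J_m(N-2,2)=\{0\}$. Choose a direction transverse to the curve on which this Hessian form is nonzero. An affine map taking that direction to the vertical and the tangent to slope one gives the required example.

**The remaining index.** We have $\ell\le\lfloor m^2/4\rfloor$ for $m=2,3,4,6$ by inspection. For $m\ge7$ it follows from $m(m+3)/6\le(m^2-1)/4$. Only $m=5$, $i=7$ is left.

Here we use the classical quintic with an $A_{12}$ cusp. Put

$$z=\zeta-\xi^2+\xi\zeta^2,$$

$$P_*=z^2+\zeta^4(\zeta-\xi^2)=(\zeta-\xi^2)^2+2\xi\zeta^2(\zeta-\xi^2)+\zeta^5.$$

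Take the curve $z=0$. Along it, $P_*=-\xi\zeta^6$ has order exactly 13 and $\partial_\zeta P_*=O(\xi^8)$. Also $\partial_\zeta^2P_*(0,0)=2$. Both G2 and G3 will follow if $J_5(13,7)=\operatorname{span}(P_*)$.

Substitution shows that $P_*$ vanishes on

$$\xi=\frac{t^2-t^5}{1-2t^3},\qquad\zeta=\frac{t^4}{1-2t^3}.$$

This parametrization has no common factor and has prime degree five, and its image is not a line. Its image is therefore an irreducible quintic, with equation $P_*=0$.

On this quintic $\zeta-\xi^2=-t^2\zeta^2$, so $z^2=t^2\zeta^6$. Thus $\xi$ has order 2 in $t$ and $z$ has order 13. In the local coordinates $(\xi,z)$, every $P\in J_5(13,7)$ has the form $O(\xi^{13})+O(z\xi^7)+O(z^2)$. It is therefore $O(t^{26})$ on the quintic.

But $(1-2t^3)^5P$ is a polynomial in $t$ of degree at most 25. It vanishes identically, so $P$ is a multiple of $P_*$. ∎

## Appendix E. Proof of Theorem 3

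Write $\Phi$ for the normal distribution function.

**Part (i).** As $x\to-\infty$,

$$\log\{\Phi(x)^i\Phi(x+\vartheta_E)^j\}=-(i+j)x^2/2-j\vartheta_Ex+O(\log|x|).$$

These functions have distinct orders of decay, so they are linearly independent. By analyticity, no nonzero $P\in\mathcal P_m$ vanishes to infinite order along the null curve. Since $\mathcal P_m$ is finite-dimensional, $J_m(a,1)=\{0\}$ for some $a$.

For fixed $\tau$, Lemmas 2 and 3(i) now give $r^*\ge c\max(s\wedge\sqrt p,\ s\wedge k)$. The test based on $L^2$ gives the upper bound.

**Part (ii).** We first study the auxiliary model $u=e^\theta$, $v=e^{\lambda\theta+\beta}$. Index the monomials $u^iv^j$ by $\mathcal T=\{(i,j):i,j\ge0,\ i+j\le m\}$, and put $t=i+\lambda j$. The functionals defining $J_m(a,\gamma)$ are the rows

$$(t^n)_{\mathcal T}\quad(0\le n<a),\qquad(jt^n)_{\mathcal T}\quad(0\le n<\gamma).$$

The functional $\partial_\beta^2P[0,0]$ is the row $(j^2)_{\mathcal T}$.

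Fix an integer $1\le g\le m$ and put $a=N_m-N_{m-g}$. We claim that, for $\lambda=g+\epsilon$ with small $\epsilon>0$:

(a) The rows are independent when $\gamma=N_{m-g}$.

(b) If $m/3<g\le m/2$, the rows together with $(j^2)$ are independent when $\gamma=N_{m-g}-m$.

*Proof of the claims.* Group $\mathcal T$ into fibers by the integer $t_0=i+gj$. Each fiber is a chain under the step $(i,j)\mapsto(i-g,j+1)$, which stays in $\mathcal T$ exactly when $i\ge g$. Hence the sum of (size $-\,1$) over the fibers is $N_{m-g}$, and there are $a$ fibers.

A dependence among the rows gives polynomials $A_0,A_1$, of degrees below $a,\gamma$, and a scalar $b$, such that

$$G(z)=A_0(t_0+\epsilon z)+zA_1(t_0+\epsilon z)+\epsilon bz^2$$

vanishes at $z=j$ for each point of the fiber $t_0$. In (a) we have $b=0$. Suppose that dependences exist along a sequence $\epsilon\downarrow0$. Normalize $(A_0,A_1,b)$ and pass to a nonzero limit.

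By Rolle's theorem, $G^{(n)}$ has a zero in $[0,m]$ for each $n$ below the size of the fiber. For $n\ge1$, divide by $\epsilon^{n-1}$ and take the limit. This gives

$$A_1(t_0)=0\ \ (n=1),\qquad A_1'(t_0)=-b\ \ (n=2),\qquad A_1^{(n-1)}(t_0)=0\ \ (n\ge3).$$

If the limit has $b=0$, then $A_1$ has $N_{m-g}$ zeros counted with multiplicity, so $A_1=0$. The case $n=0$ then gives $A_0(t_0)=0$ on all $a$ fibers. Thus $A_0=0$, a contradiction.

It remains to treat $b\ne0$ in (b). Since $3g>m$, fibers have size at most three. There are $N_{m-g}-N_{m-2g}$ fibers of size at least two, and each gives an integer zero of $A_1$.

The fibers of size three correspond one-to-one to the points of $\mathcal T$ with $i\ge2g$. Among these points there are $N_{m-2g}-(m-2g+1)$ pairs $(i,j),(i+1,j)$. Each pair gives consecutive integers at which $A_1$ vanishes with the same nonzero slope. So $A_1$ has another zero strictly between them.

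In total $A_1$ has at least $N_{m-g}-m$ zeros, so $A_1=0$. This contradicts $A_1'(t_0)=-b$ on a fiber of size three, which exists because $2g\le m$. Both claims follow.

*Transfer to the probit link.* Fix such a $\lambda$. Take $\vartheta_0=-R$ and $\vartheta_0+\vartheta_E=-\lambda R$, and put $\theta=\theta'/R$ and $\beta=\beta'/(\lambda R)$. By Mills' ratio,

$$\frac{d}{dx}\,\frac{\Phi(-R+x/R)}{\Phi(-R)}=c_R\,e^{x-x^2/(2R^2)},\qquad c_R\to1\quad(R\to\infty).$$

Hence $u/u_0\to e^{\theta'}$ and $v/v_0\to e^{\lambda\theta'+\beta'}$, together with all derivatives at the origin.

After rescaling rows and columns, the probit matrices converge to those in (a) and (b). Each therefore has a maximal minor that is nonzero for some $(\vartheta_0,\vartheta_E)$. This minor is real analytic on $\mathbb R^2$, so it is nonzero almost everywhere.

*Conclusion.* In (a) the matrix is square, so $J_m(a,N_{m-g})=\{0\}$. For $s\ge k$, Lemmas 2 and 3(i) give the lower bound with exponent

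$$\max(a-1,\ 2N_{m-g}-2).\tag{9}$$

In (b), full row rank gives $P\in J_m(a,N_{m-g}-m)$ with $\partial_\beta^2P[0,0]=2$. Here $N_{m-g}-m\ge1$ because $g\le m/2$. Lemma 1 and Proposition 1 give the upper bound with exponent

$$\min(a,\ 2N_{m-g}-2m).\tag{10}$$

For $m\ge6$, take $g$ to be the integer nearest to $(1-3^{-1/2})m$. Then $m/3<g\le m/2$ and $N_{m-g}=m^2/6+O(m)$. Both (9) and (10) are thus $m^2/3+O(m)$.

For $m=2,3$, both exponents equal 4, by $L^2$ and Lemmas 3 and 4. For $m=4,5$, the polynomial $Q^2$ gives $\kappa_m^-=10$. Finally, (9) gives $\kappa_4^+=10$ with $g=2$, and $\kappa_5^+=14$ with $g=3$. ∎
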